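\documentclass[11pt,a4paper]{article}
\usepackage{geometry,natbib,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\tl}{\overset{\mathcal L}{\longrightarrow}}
\newcommand{\hV}{\widehat V}
\newcommand{\hs}{\widehat\sigma}
\newcommand{\tp}{\widetilde\psi}
\newcommand{\fin}{\hspace*{\fill}$\blacksquare$\medskip}

\begin{document}
\title{\bf Semiparametric efficiency bound and efficient estimation for a linear model in proportional dimension with asymmetric errors and missing responses}
\author{Claude}
\date{Autonomous unpublished manuscript}
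\maketitle

\begin{abstract}
We estimate a fixed number of slopes in a linear model with $p$ nuisance covariates and $N$ observed responses, where $p/N\to\kappa\in(0,1)$. The error density is unknown and need not be symmetric. The nuisance covariates are Gaussian, with unknown covariance, up to an observed scale factor which may depend on the covariates of interest. Responses are missing at random given the covariates of interest and the scale. When the negative log-density has a second derivative bounded above and away from zero, we find the semiparametric efficiency bound and construct an estimator which attains it. The construction rests on a central limit theorem for corrected residuals, which also gives chi-square confidence regions for every error density with finite moments. Contrary to the case of fixed $p$, not knowing the density has a cost. If the scale takes two values, this cost vanishes exactly when the errors are Gaussian or the covariates of interest are balanced between the two scales among the complete cases. Missing responses alone can therefore make adaptation impossible.
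\end{abstract}

\section{Introduction}
Adaptive estimation goes back to \citet{Stein}. For a linear model with a fixed number of covariates, \citet{Bickel} proved that the slopes can be estimated as accurately as if the error density were known, whether or not it is symmetric. \citet{Koul} showed how such results pass to the complete cases when responses are missing at random. \citet{Feng} found the best convex loss and a way of learning it.

\citet{Ciuperca} considers three difficulties together: asymmetric errors, missing responses and many covariates. Her inference uses a smoothed expectile empirical likelihood. The theory in that paper keeps $p$ fixed, whereas its application fits $100$ covariates to $120$ observations. This raises a question which does not depend on the method. When $p$ is proportional to the number $N$ of complete cases, how accurately can a slope be estimated if the error density is unknown and possibly asymmetric?

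We recall what is known for growing $p$. \citet{Huber}, \citet{Portnoy} and \citet{Mammen} study M-estimators when $p/N\to0$, where asymmetry already produces a bias. For proportional $p$, \citet{EKetal} and \citet{DM} compute the risk of M-estimators for Gaussian covariates, and \citet{EK} treats covariates with a random scale. \citet{Bean} find the best convex loss, and \citet{BKMMZ} the Bayes risk, when the error density is known. For fixed designs, \citet{Lei} prove asymptotic normality of an M-estimator around its own mean, which they identify with the parameter under symmetry. \citet{CJN} obtain valid inference with many covariates for least squares. \citet{Bonhomme} reduce the effect of noisy nuisance estimates to any fixed order.

To our knowledge, none of these works gives an efficiency bound for an unknown, possibly asymmetric density when $p/N$ does not vanish. We give such a bound and attain it. We work with Gaussian nuisance covariates multiplied by an observed scale $r$. The covariates of interest $w$ may depend on $r$, and the response probability may be any function of $(w,r)$. For densities $e^{-U}$ with $U''$ bounded above and away from zero, we obtain three results.
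\begin{itemize}
\item The Fisher information left after eliminating the $p$ nuisance coefficients has an explicit limit. It is the information of a one-dimensional deconvolution model, plus a term of rank one. This gives a lower bound $(I^*)^{-1}$ for the asymptotic covariance of every regular estimator (Theorems \ref{th_info} and \ref{th_lower}).
\item One estimator, which does not use the error density, is asymptotically normal with covariance $(I^*)^{-1}$ (Theorem \ref{th_eff}).
\item $I^*$ can be strictly smaller than the information for a known density. When $r$ takes two values we determine exactly when this happens (Theorem \ref{th_adapt}).
\end{itemize}

The lower bound uses the cavity method for log-concave measures (\citealp{Talagrand}; \citealp{BCPS}), applied here to derivatives of posterior means. The estimator uses the corrected residuals of \citet{DM} and \citet{BS}, which behave like errors with added Gaussian noise. Efficiency requires their fluctuations at order $N^{-1/2}$, which Theorem \ref{th_clt} provides. Its proof combines the second-order Stein formula of \citet{BZ} with a change of variables in the spirit of \citet{Johansson}.

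Section \ref{s_model} gives the model. Section \ref{s_bound} states the bound and Section \ref{s_est} constructs the estimator. Section \ref{s_adapt} discusses adaptation. All proofs are in Section \ref{s_proofs}.

\section{Notations, model and assumptions}\label{s_model}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator or $L^2$ norm and $\|\cdot\|_F$ for the Hilbert--Schmidt norm. The variable $Z$ is standard normal and independent of everything else, and $P_V\varphi(x)=\E\varphi(x+\sqrt V Z)$. The Hermite polynomials are defined by $\sum_j t^jH_j(x;V)/j!=e^{tx-Vt^2/2}$, so that $P_VH_j(\cdot;V)(x)=x^j$. The letter $C$ denotes a constant. We write $A=O_*(a)$ if every $L^q$ norm of $A$, $q<\infty$, is $O(a)$, and $A\prec a$ if $A=O_*(N^\epsilon a)$ for every $\epsilon>0$.

The model is
\[
Y_i=w_i^\top\theta+X_i^\top\beta+\varepsilon_i,\qquad i=1,\dots,n.
\]
The parameter of interest is $\theta\in\R^d$, with $d$ fixed. The vector $\beta\in\R^p$ is unrestricted. The errors are not centred, so they contain the intercept. The response $Y_i$ is observed when $\delta_i=1$, and $N=\sum_i\delta_i$.
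\begin{description}
\item[(A1)] The $\varepsilon_i$ are i.i.d.\ with density $f$, independent of the covariates and of the $\delta_i$.

{\bf (a)} All moments of $f$ are finite.

{\bf (b)} $f=e^{-U}$, where $U'$ is Lipschitz and $U''\ge c>0$ almost everywhere.
\item[(A2)] The $(w_i,r_i,g_i,\delta_i)$ are i.i.d.\ and $X_i=r_i\Sigma^{1/2}g_i$. The vector $g_i\sim\mathcal N(0,I_p)$ is independent of $(w_i,r_i,\delta_i)$. The scale $r_i$ is observed and $\Sigma$ is an unknown positive definite matrix.
\item[(A3)] Given $\delta=1$, the pair $(w,r)$ has a fixed law with compact support in $\R^d\times(0,\infty)$, and $\Var(w)$ is nonsingular.
\item[(A4)] $p/N\to\kappa\in(0,1)$.
\end{description}
Assumption (A1)(b) implies (A1)(a). It covers the densities proportional to $\exp(-|\tau-1_{x<0}|x^2)$, for which expectile regression is maximum likelihood. Assumption (A2) is the Gaussian case of the design of \citet{EK}, with $w$ added. It lets the response probability depend on $(w,r)$, but not otherwise on $X$. We do not treat unobserved scales or non-Gaussian $g_i$.

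We argue conditionally on the $\delta_i$ and number the complete cases $1,\dots,N$. The other rows are ancillary. From now on $(w,r)$ has its law given $\delta=1$, and $\E_N$ is the average over the complete cases. We put $\zeta=\varepsilon/r$ and denote by $G$ the $N\times p$ matrix with rows $g_i^\top$. Its column space $\operatorname{col}(G)$ is observed, since it is that of the matrix with rows $X_i^\top/r_i$.

\section{The efficiency bound}\label{s_bound}
In this section (A1)(b) holds. Let $f_V$ be the density of $\zeta+\sqrt VZ$ given $r$, and $s_V=-f_V'/f_V$. The dependence on $r$ is left implicit. Define $\nu>0$ by
\begin{equation}\label{nu}
\nu\,\E\, s_\nu'(\zeta+\sqrt\nu Z)=\kappa .
\end{equation}
Equation \eqref{nu} is of the type found by \citet{Bean}. Put
\[
R=\zeta+\sqrt\nu Z,\qquad s=s_\nu(R),\qquad s'=s_\nu'(R),\qquad D=\nu(s^2-s'),\qquad \ell=ws/r .
\]
Let $\mathcal H$ be the space of square integrable functions $\chi(R,w,r)$ with $\E[\chi\mid w,r]=0$, with scalar product $\la\chi,\widetilde\chi\ra=\E[\chi\widetilde\chi]$. Let $Tu=\E[u\mid R,w,r]$, and let $\mathcal T$ be the closure in $\mathcal H$ of $\{Tu:\ u=u(\varepsilon),\ \E u=0,\ \E u^2<\infty\}$. Define
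\[
Q(\chi)=\|\chi\|^2+\frac{\la\chi,D\ra^2}{2\kappa-\|D\|^2},
\qquad
t^\top I^*t=\min_{\chi\in\mathcal T}Q(t^\top\ell-\chi),\quad t\in\R^d .
\]

\begin{lemma}\label{l_basic}
Under (A1)(b), (A3) and (A4), equation \eqref{nu} has a unique solution, $\|D\|^2<2\kappa$, and $I^*$ is positive definite.
\end{lemma}

Let $\mathcal I_N$ be the $\sigma$-field generated by the covariates and by the class of $(\zeta_1,\dots,\zeta_N)$ modulo $\operatorname{col}(G)$. It is the part of the data which is invariant under changes of $\beta$. The next theorem gives its Fisher information.

\begin{theorem}\label{th_info}
Assume (A1)(b) and (A2)--(A4). Let $u(\varepsilon,w,r)$ be Lipschitz in $\varepsilon$, uniformly in $(w,r)$, with $\E[u\mid w,r]=0$. Then
\[
\frac1N\,\E\Big(\E\Big[\sum_{i=1}^Nu(\varepsilon_i,w_i,r_i)\,\Big|\,\mathcal I_N\Big]\Big)^2\longrightarrow Q(Tu).
\]
\end{theorem}

We call an estimator $\widehat\theta$ \emph{regular} at $(\theta,f)$ if $\sqrt N(\widehat\theta-\theta)-t$ has one and the same limit law under all sequences of parameters
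\[
\big(\theta+t/\sqrt N,\ \beta_N,\ f\,(1+u/\sqrt N)\big).
\]
Here $t\in\R^d$, the sequence $\beta_N\in\R^p$ is arbitrary, and $u$ is smooth, constant outside a compact set and satisfies $\int uf=0$. The estimator may be randomized. It may use $\Sigma$, the response probabilities and the incomplete cases.

\begin{theorem}\label{th_lower}
Under (A1)(b) and (A2)--(A4), if the limit law of a regular estimator has a covariance matrix, then this matrix is at least $(I^*)^{-1}$.
\end{theorem}

\section{Efficient estimation}\label{s_est}
\subsection{Corrected residuals}
A \emph{working score} is a function $\psi(x,r)$ which is continuous together with all its $x$-derivatives, whose $x$-derivatives of order at least one are bounded, and with $\inf\psi'>0$. An example is the expectile score convolved with a smooth compactly supported density. Put $\rho(x,r)=\int_0^x\psi(y,r)\,dy$.

Given $\zeta=(\zeta_1,\dots,\zeta_N)$, let $x$ minimize $\sum_i\rho(x_i,r_i)$ over $\zeta+\operatorname{col}(G)$. With $\psi_i=\psi(x_i,r_i)$ and $\psi_i'=\psi'(x_i,r_i)$, define $\hV>0$, $\hs^2$ and $R_i$ by
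\begin{equation}\label{hat}
\sum_{i=1}^N\frac{\hV\psi_i'}{1+\hV\psi_i'}=p,\qquad
\hs^2=\frac{\hV^2}{p}\sum_{i=1}^N\psi_i^2,\qquad
R_i=x_i+\hV\psi_i .
\end{equation}
For the limit, put $R=\zeta+\sigma Z$ and $\tp(R)=\psi(x,r)$, where $x+V\psi(x,r)=R$. Consider the system
\begin{equation}\label{sys}
V\,\E\tp'=\kappa,\qquad V^2\,\E\tp^2=\kappa\sigma^2 .
\end{equation}
For a function $\chi(R,w,r)$, with primes denoting derivatives in $R$, put $c_2=\E\chi''$, $c_1=\E[\tp\chi']-\sigma^2c_2/V$ and
\[
K(\chi)=\frac{\sigma^2\,c_1c_1^\top}{\E\tp^2-\sigma^2\E\tp'^2}-\frac{\sigma^4}{2\kappa}\,c_2c_2^\top .
\]
The denominator is positive by \eqref{sys}, because $0<V\tp'<1$.

\begin{theorem}\label{th_clt}
Let $G$ have i.i.d.\ standard normal entries and assume (A4). Let $(\zeta_i,w_i,r_i)$ be a deterministic array, with $(w_i,r_i)$ in a compact subset of $\R^d\times(0,\infty)$ and $\E_N|\zeta|^q=O(1)$ for all $q$. Suppose that its empirical law converges to the law of $(\zeta,w,r)$ and that $\PP[\psi(\zeta,r)\ne0]>0$.

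(i) System \eqref{sys} has a unique solution, $\sigma>0$, and $(\hV,\hs^2)\to(V,\sigma^2)$ in probability. The empirical law of $(R_i,\zeta_i,w_i,r_i)$ converges in probability, with all moments, to the law of $(R,\zeta,w,r)$.

(ii) If $\chi(R,w,r)$ is a polynomial in $R$ with continuous coefficients, then
\[
\Lambda_N(\chi):=\frac1{\sqrt N}\sum_{i=1}^N\big[\chi(R_i,w_i,r_i)-P_{\hs^2}\chi(\zeta_i,w_i,r_i)\big]
\]
converges in law to a centred normal variable with variance $\E[\chi(R)-P_{\sigma^2}\chi(\zeta)]^2+K(\chi)$.

(iii) Changing the $\zeta_i$ by deterministic amounts which are uniformly $O(N^{-1/2})$ changes $\Lambda_N(\chi)$ by $o_\PP(1)$.
\end{theorem}

\subsection{The estimators}
Fix a working score $\psi$ and polynomials $a_1,\dots,a_m$ in $(w,r)$ with values in $\R^d$. The estimating equations say that the powers of the error are uncorrelated with the $a_j$. The Gaussian noise is removed by Hermite polynomials, as in measurement error models \citep{Stefanski}. In the limit the estimating function is
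\begin{equation}\label{chi}
\chi=\sum_{j=1}^m(a_j-\E a_j)\big(r^jH_j(R;\sigma^2)-\E\varepsilon^j\big),
\end{equation}
and we put $\Gamma=\E[\chi'w^\top/r]$ and $\Omega=\E[\chi\chi^\top]+K(\chi)$.

\medskip\noindent{\bf Algorithm.}
\begin{enumerate}
\item Regress $Y_i/r_i$ on $(1,w_i,X_i)/r_i$ by least squares. Round the coefficient of $w_i/r_i$ to the grid $N^{-1/2}\mathbb Z^d$, and call the result $\widetilde\theta$.
\item Compute \eqref{hat} with $(Y_i-w_i^\top\widetilde\theta)/r_i$ in place of $\zeta_i$.
\item With $\widehat\mu_j=\E_N[r^jH_j(R;\hs^2)]$, put $\widehat\chi_i=\sum_j(a_j(w_i,r_i)-\E_Na_j)(r_i^jH_j(R_i;\hs^2)-\widehat\mu_j)$.
\item Obtain $\widehat\Gamma$ and $\widehat\Omega$ by replacing $\E$, $\chi$, $V$, $\sigma^2$, $\kappa$ with $\E_N$, $\widehat\chi$, $\hV$, $\hs^2$, $p/N$.
\item Return $\widehat\theta=\widetilde\theta+\widehat\Gamma^{-1}\E_N\widehat\chi$ and $\widehat S=\widehat\Gamma^{-1}\widehat\Omega\,\widehat\Gamma^{-\top}$.
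\end{enumerate}

\begin{theorem}\label{th_valid}
Assume (A1)(a) and (A2)--(A4), and suppose that $\Gamma$ is nonsingular. Then $\widehat\theta$ is regular, $S=\Gamma^{-1}\Omega\Gamma^{-\top}$ is positive definite, and
\[
\sqrt N(\widehat\theta-\theta)\tl\mathcal N(0,S),\qquad
N(\widehat\theta-\theta)^\top\widehat S^{-1}(\widehat\theta-\theta)\tl\chi^2(d).
\]
\end{theorem}

\begin{remark}
Self-normalization, which is implicit in empirical likelihood, estimates only the term $\E[\chi\chi^\top]$ of $\Omega$. The term $K(\chi)$ comes from the dependence between residuals and has to be added.
\end{remark}

It remains to choose $\psi$ and the $a_j$ from the data. For each integer $B$, take a countable set of working scores which is dense among those with $1/B\le\psi'\le B$, for locally uniform convergence of $(\psi,\psi')$. List all pairs made of such a score and of finitely many $a_j$ with rational coefficients. Begin with a pair having $m=1$ and $a_1=w$, for which $\Gamma=\Var(w)$. Among the first $J$ pairs, select the one which minimizes
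\begin{equation}\label{crit}
\tr\big[\widehat\Gamma_l^{-1}(\widehat\Omega_l+I_d/J)\widehat\Gamma_l^{-\top}\big]+\xi_l/J,\qquad l=1,\dots,J.
\end{equation}
The criterion is $+\infty$ if $\widehat\Gamma_l$ is singular. The $\xi_l$ are independent uniform variables on $[0,1]$ which break ties. Denote the output for the selected pair by $(\widehat\theta^{(J)},\widehat S^{(J)})$.

\begin{theorem}\label{th_eff}
There is a sequence $J_N\to\infty$, depending only on $d$ and on the list, with the following property. Under (A1)(b) and (A2)--(A4), the estimator $\widehat\theta^*=\widehat\theta^{(J_N)}$ is regular,
\[
\sqrt N(\widehat\theta^*-\theta)\tl\mathcal N\big(0,(I^*)^{-1}\big),
\]
and $\widehat S^{(J_N)}\to(I^*)^{-1}$ in probability.
\end{theorem}
The sequence $J_N$ comes from a diagonal argument, and we give no rate for it.

\section{When is adaptation possible?}\label{s_adapt}
If $f$ is known up to a shift, the only nuisance score left is that of the intercept, $TU'=s/r$. The information is then given by
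\[
t^\top I^0t=\min_{b\in\R}Q(t^\top\ell-bs/r).
\]
We have $I^*\le I^0$. By Theorems \ref{th_lower} and \ref{th_eff}, the bound $(I^0)^{-1}$ is attained by a regular estimator if and only if $I^*=I^0$.

\begin{theorem}\label{th_adapt}
Assume (A1)(b) and (A2)--(A4).

(i) If $f$ is Gaussian, or if $\E[w\mid r]$ is constant, then $I^*=I^0$.

(ii) If $r$ takes two values, then $I^*\ne I^0$ in all other cases.
\end{theorem}

\begin{remark}
The conditional mean is taken among the complete cases. Let a treatment $w\in\{0,1\}$ be assigned independently of $r\in\{1,2\}$. With no missing response, adaptation is possible. Suppose now that the response probabilities $\pi(w,r)>0$ satisfy $\pi(1,1)\pi(0,2)\ne\pi(1,2)\pi(0,1)$. Then adaptation is impossible at every non-Gaussian density satisfying (A1)(b).
\end{remark}

\section{Proofs}\label{s_proofs}
We may take $\Sigma=I_p$. We use three standard facts.
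\begin{description}
\item[(F1)] Under (A4), $\|G\|=O_*(\sqrt N)$ and $\|(G^\top G)^{-1}\|=O_*(1/N)$; see \citet{CD} for the smallest singular value.
\item[(F2)] A density $e^{-A}$ with $\nabla^2A\ge\lambda I$ satisfies $\Var F\le\lambda^{-1}\E|\nabla F|^2$ \citep{BL}.
\item[(F3)] On $\R$, if $0<m\le A''\le M$, then $m/(1+Vm)\le-(\log P_Ve^{-A})''\le M/(1+VM)$.
\end{description}
For (F3), the middle term at a point $y$ equals $1/V-\Var(x)/V^2$, where $x$ has density proportional to $e^{-A(x)-(x-y)^2/2V}$. This variance is bounded above by (F2) and below by the Cram\'er--Rao inequality.

\subsection{Proofs of results in Section \ref{s_bound}}
{\bf Proof of Lemma \ref{l_basic}.} Let $\mathcal G(V)=V\E s_V'(\zeta+\sqrt VZ)$. By (F3), $0<Vs_V'<1$, $\mathcal G(0+)=0$ and $\mathcal G(\infty)=1$. The derivative in $V$ of the Fisher information $\E s_V'$ is $-\E s_V'^2$ \citep{Villani}. Hence $\mathcal G'=\E s_V'-V\E s_V'^2>0$, and \eqref{nu} has a unique solution.

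Integration by parts gives $\E s^2=\E s'$ and $\E s^4=3\E s^2s'$. Thus
\[
\|D\|^2=\nu^2(\E s'^2+\E s^2s')<\nu(\E s'+\E s^2)=2\kappa .
\]
Finally, $\chi=(w-\E w)(rR-\E\varepsilon)$ is orthogonal to $\mathcal T$ and $\E[\chi\ell^\top]=\Var(w)$. So $t^\top\ell\notin\mathcal T$ for $t\ne0$.\fin

\noindent{\bf Proof of Theorem \ref{th_info}.} Let $e^{-U_i}$ be the density of $\zeta_i$ given $r_i$, and $u_i(x)=u(r_ix,w_i,r_i)$. In this proof $\la\cdot\ra$, $\Var$ and $\Cov$ refer to the posterior law of $\Delta\in\R^p$, with density proportional to $\exp(-\sum_iU_i(x_i))$, where $x=\zeta+G\Delta$. The law of $x$ under $\la\cdot\ra$ is the conditional law of $\zeta$ given $\mathcal I_N$. With $L=\sum_iu_i(x_i)$, exchangeability of the rows gives
\begin{equation}\label{start}
N^{-1}\E\la L\ra^2=\E u^2-\E\Cov(u_1(x_1),L).
\end{equation}

\underline{Step 1: concentration.} Put $\bar\Delta=\la\Delta\ra$, $\Delta^\circ=\Delta-\bar\Delta$ and $V_N=\la|\Delta^\circ|^2\ra$. By (F1) and (F2), the Poincar\'e constant of $x$ is at most $C$, and that of $\Delta$ is $O_*(1/N)$. Hence $\Var L\le CN$ and $V_N=O_*(1)$. For a unit vector $a$ and an independent copy $\Delta_2^\circ$ of $\Delta^\circ$,
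\begin{equation}\label{conc}
\la(a^\top\Delta^\circ)^4\ra+\la(|\Delta^\circ|^2-V_N)^4\ra=O_*(N^{-2}),\qquad
\la(\Delta^{\circ\top}\Delta_2^\circ)^2\ra=O_*(N^{-1}).
\end{equation}
Given $\mathcal I_N$, the vector $-\bar\Delta$ has the law of $\Delta^\circ$. So $\E[\bar\Delta\mid\mathcal I_N]=0$, $|\bar\Delta|=O_*(1)$ and $|\bar\Delta|^2-V_N=o_\PP(1)$.

\underline{Step 2: removing one row.} The subscript $0$ refers to the same objects computed without row 1. Put $R_1=\zeta_1+g_1^\top\bar\Delta_0$, so that $x_1=R_1+g_1^\top(\Delta-\bar\Delta_0)$. Expanding the square, integrating over $g_1$ and using \eqref{conc}, we get
\[
\E\big|\la e^{\mathrm it g_1^\top(\Delta-\bar\Delta_0)}\ra_0-e^{-t^2V_0/2}\big|^2\to0\quad\text{for every }t.
\]
Therefore
\begin{equation}\label{cav}
\la\varphi(x_1)\ra_0=P_{V_0}\varphi(R_1)+o_\PP(1)
\end{equation}
for Schwartz functions $\varphi$. It extends to all $\varphi\in L^1(\R)$, which may depend on $(w_1,r_1)$, because $\zeta_1$ has a bounded density.

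The density of $\la\cdot\ra$ with respect to $\la\cdot\ra_0$ is $e^{-U_1(x_1)}/\la e^{-U_1(x_1)}\ra_0$. By \eqref{cav} its supremum is $O_\PP(1)$. With \eqref{conc}, this gives $|\bar\Delta-\bar\Delta_0|=o_\PP(1)$ and $V_N-V_0=o_\PP(1)$. Relation \eqref{cav} also gives $\Cov(x_1,U_1'(x_1))=V_0s_{V_0}'(R_1)+o_\PP(1)$, and both terms are bounded. Given the other rows, the mean of $V_0s_{V_0}'(R_1)$ is $\mathcal G(V_0)+o_\PP(1)$, since $|\bar\Delta_0|^2-V_0=o_\PP(1)$.

Let the subscript $t$ refer to the posterior tilted by $e^{tL}$. Integration by parts in $\Delta$ gives
\begin{equation}\label{vir}
\sum_i\Cov_t\big(x_i,\,U_i'(x_i)-tu_i'(x_i)\big)=p .
\end{equation}
Take $t=0$, multiply by $(\mathcal G(V_N)-\kappa)/N$ and take expectations. We obtain $\E(\mathcal G(V_N)-\kappa)^2\to0$. So $V_N$, $V_0$ and $|\bar\Delta_0|^2$ tend to $\nu$ in probability.

\underline{Step 3: linear response.} Let $b_N=\E\Cov_0(|\Delta-\bar\Delta_0|^2,L_0)$, which is bounded by Step 1. Let $\varphi$ be Lipschitz with $\varphi,\varphi'\in L^2(\R)$, and let $A$ be smooth with compact support. Both may depend on $(w_1,r_1)$, with uniform bounds. We claim that $\Cov_0(\varphi(x_1),L_0)$ is bounded in $L^2$ and that
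\begin{equation}\label{resp}
\E\big[A(R_1)\Cov_0(\varphi(x_1),L_0)\big]=b_N\,\E\big[A(R)\,\partial_VP_V\varphi(R)\big]_{V=\nu}+o(1).
\end{equation}

By the Poincar\'e inequality and the Riesz theorem, there is a vector field $\mathcal V$ with $\Cov_0(F,L_0)=\la\mathcal V^\top\nabla F\ra_0$ for all $F$, and $\la|\mathcal V|^2\ra_0=O_*(1)$. It does not depend on row 1, and
\[
\Cov_0(\varphi(x_1),L_0)^2\le\la\varphi'(x_1)^2\ra_0\,\la(g_1^\top\mathcal V)^2\ra_0 .
\]
So the covariance has $L^2$ norm at most $C\sup|\varphi'|$ and $L^1$ norm at most $C\|\varphi'\|_{L^2(\R)}$. The second bound reduces \eqref{resp} to smooth $\varphi$ with compact support.

For such $\varphi$, the mean of $A(R_1)\varphi(x_1)$ over row 1 is a function $\Psi$ of the three Gaussian covariances $|\bar\Delta_0|^2$, $\bar\Delta_0^\top(\Delta-\bar\Delta_0)$ and $|\Delta-\bar\Delta_0|^2$. Its derivatives are bounded. Expand it to first order around $(|\bar\Delta_0|^2,0,V_0)$. By \eqref{conc}, the covariance of the remainder with $L_0$ is $O_*(N^{-1/2})$. The linear terms give
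\[
\partial_2\Psi\cdot\bar\Delta_0^\top\Cov_0(\Delta,L_0)+\partial_3\Psi\cdot\Cov_0(|\Delta-\bar\Delta_0|^2,L_0).
\]
The derivatives converge to constants and the other factors are $O_*(1)$. The vector $\Cov_0(\Delta,L_0)$ is measurable for the invariant $\sigma$-field of the other rows, so $\E[\bar\Delta_0^\top\Cov_0(\Delta,L_0)]=0$. The limit of $\partial_3\Psi$ is the expectation on the right of \eqref{resp}. This proves the claim.

\underline{Step 4: conclusion.} Consider
\[
\mathcal Y_1(t)=\la u_1(x_1)\ra_t,\qquad \mathcal Y_2(t)=\Cov_t\big(x_1,U_1'(x_1)-tu_1'(x_1)\big).
\]
Their derivatives at $0$ are bounded in $L^2$. Indeed, if $\la F_i'(x_i)^2\ra\le C$ for all $i$, then
\[
\sum_i\Cov(F_i,L)^2\le\Var L\cdot\sup_{|c|=1}\Var\Big(\sum_ic_iF_i\Big)\le CN .
\]
Apply this to $F_i=u_i$ and to $F_i=(x_i-\la x_i\ra)(U_i'-\la U_i'\ra)$, and use exchangeability.

Each $\mathcal Y_j(t)$ is a rational function of averages of functions $\varphi(t,x_1)$ under $\la\cdot\ra_0$ tilted by $e^{tL_0}$. These functions contain the factor $e^{-U_1+tu_1}$. Replacing each average by $P_V\varphi(t,\cdot)(R)$ gives
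\[
y_1=\frac{P_V(u_1e^{-U_1+tu_1})}{P_V(e^{-U_1+tu_1})}(R),\qquad
y_2=-V\big(\log P_Ve^{-U_1+tu_1}\big)''(R).
\]
The derivative of an average at $t=0$ is $\la\partial_t\varphi\ra_0+\Cov_0(\varphi,L_0)$. Multiply $\mathcal Y_j'(0)$ by a smooth cutoff function of $R_1$. Use \eqref{cav} for the averages and \eqref{resp} for the covariances. The $L^2$ bounds allow us to take expectations and then to remove the cutoff. At $(t,V)=(0,\nu)$ we obtain
\[
\E\mathcal Y_j'(0)=\E\partial_ty_j+b_N\,\E\partial_Vy_j+o(1).
\]
Now $\partial_V\log f_V(R)=D/(2\nu)$ at $V=\nu$, and $\E\chi''=\la\chi,D\ra/\nu$. Hence
\begin{align*}
\E\mathcal Y_1'(0)&=\E u^2-\|Tu\|^2-\frac{b_N}{2\nu}\la Tu,D\ra+o(1),\\
\E\mathcal Y_2'(0)&=-\la Tu,D\ra+\frac{b_N}{2\nu}\big(2\kappa-\|D\|^2\big)+o(1).
\end{align*}
By \eqref{vir}, $\E\mathcal Y_2'(0)=0$, which gives the limit of $b_N$. Substitution in \eqref{start} ends the proof.\fin

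\noindent{\bf Proof of Theorem \ref{th_lower}.} Fix $c,t\in\R^d$ and $u$ as in the definition of regularity. Put
\[
A_N=\sqrt N\,c^\top(\widehat\theta-\theta),\qquad
L_N=N^{-1/2}\sum_i\big(t^\top w_iU'(\varepsilon_i)+u(\varepsilon_i)\big).
\]
Give $\beta$ the prior $\mathcal N(0,\lambda_NI_p)$. Regularity holds along every sequence $\beta_N$, so it holds under this prior. For fixed $N$ and $\lambda_N\to\infty$, the conditional mean of $L_N$ given the data tends to $\E[L_N\mid\mathcal I_N]$ in probability, and in $L^2$ by uniform integrability. By Theorem \ref{th_info} we can choose $\lambda_N$ so that its second moment tends to $Q(t^\top\ell+Tu)$.

Along a subsequence, $(A_N,L_N)$ converges in law to some $(A,L)$. The model in which $\beta$ is also observed is locally asymptotically normal in the direction $(ht,hu)$, with central sequence $L_N$. Le Cam's third lemma and regularity give, for $\varphi(x)=M\tanh(x/M)$,
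\[
\E\varphi(A+hc^\top t)=\E\big[\varphi(A)e^{hL-h^2\E L^2/2}\big].
\]
Differentiating at $h=0$, we get $c^\top t\,\E\varphi'(A)=\lim\E[\varphi(A_N)L_N]$. On the right, $L_N$ can be replaced by its conditional mean given the data. The Cauchy--Schwarz inequality and $M\to\infty$ yield $(c^\top t)^2\le\Var(A)\,Q(t^\top\ell+Tu)$. The admissible $u$ are dense among the centred functions of $L^2(f)$, so $(c^\top t)^2\le\Var(A)\,t^\top I^*t$. Take $t=(I^*)^{-1}c$.\fin

\subsection{Proofs of results in Section \ref{s_est}}
{\bf Proof of Theorem \ref{th_clt}.} Let $\mathcal K$ be the class of functions $k(x,\zeta,w,r)$ whose derivatives in $(x,\zeta)$, of every order including zero, are continuous and of polynomial growth. We also write $k$ for the vector of values $k_i=k(x_i,\zeta_i,w_i,r_i)$, and $k'=\partial_xk$. Products of such vectors are coordinatewise. Put
\[
e=x-\zeta=G\Delta,\qquad z=e+\hV\psi,\qquad\omega=1/(1+\hV\psi').
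\]
Thus $R_i=\zeta_i+z_i$ and $G^\top\psi=0$. By \eqref{hat}, $\hV$ lies between two positive constants.

\underline{Step 1: bounds.} Since $\sum\rho(x_i,r_i)\le\sum\rho(\zeta_i,r_i)$, we have $|x|=O(\sqrt N)$ and $|\Delta|=O_*(1)$. The same holds for the fit $\Delta^{(i)}$ without row $i$. Comparing the two minimization problems gives $\rho(x_i,r_i)\le\rho(\zeta_i+g_i^\top\Delta^{(i)},r_i)$, so $x_i=O_*(1+|\zeta_i|)$. Hence $|k|=O_*(\sqrt N)$ and $\max_i|k_i|\prec1$ for $k\in\mathcal K$.

Let $M=\diag(\psi')$, $B=(G^\top MG)^{-1}$, $H=GBG^\top$ and $\Pi=I-HM$. Then $\|H\|+\|\Pi\|\le C$, $\|B\|=O_*(N^{-1})$ and $\|GB\|=O_*(N^{-1/2})$. Differentiating $G^\top\psi=0$, as in \citet{BS}, gives
\begin{equation}\label{der}
d\Delta=-B(dG^\top\psi+G^\top M\,dG\,\Delta),\qquad dx=\Pi\,dG\,\Delta-GB\,dG^\top\psi .
\end{equation}
In particular $\nabla_{g_i}x_j=\Pi_{ji}\Delta-\psi_iBg_j$. The Jacobians with respect to $G$ satisfy $\|\nabla x\|=O_*(1)$ and $\|\nabla\Delta\|_F=O_*(1)$.

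\underline{Step 2: three integrations by parts.} For a matrix field $\Xi(G)$, put $\nabla^*\Xi=\tr(G^\top\Xi)-\sum_{i,a}\partial\Xi_{ia}/\partial G_{ia}$, and let $\partial_\Xi$ be the derivative in the direction $\Xi$. Gaussian integration by parts \citep{BZ} gives
\begin{equation}\label{stein}
\E[F\,\nabla^*\Xi]=\E\,\partial_\Xi F,\qquad \E(\nabla^*\Xi)^2\le\E\|\Xi\|_F^2+\E\|\nabla\Xi\|_F^2 .
\end{equation}

\emph{First field:} $\Xi=\diag(k)GB$. Then $\|\Xi\|_F\prec1$ and
\begin{align*}
d\Xi={}&\diag(k'dx)GB+\diag(k)\,dG\,B\\
&-\diag(k)GB\big(dG^\top MG+G^\top M\,dG+G^\top\diag(\psi''dx)G\big)B .
\end{align*}
A map $dG\mapsto A_1\,dG\,A_2$ has Hilbert--Schmidt norm $\|A_1\|_F\|A_2\|_F$. The terms in $dx$ have operator norm $\prec N^{-1/2}$ and rank at most $N$. So $\|\nabla\Xi\|_F\prec1$. Moreover
\begin{align*}
\nabla^*\Xi={}&\sum_ik_i\big[H_{ii}-(1-\psi_i'H_{ii})\tr B\big]
-\sum_ik_i'\,g_i^\top B\nabla_{g_i}x_i+\sum_ik_i\psi_i'|Bg_i|^2\\
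&+\sum_{i,j}k_i\psi_j''H_{ji}\big(\Pi_{ji}\,g_j^\top B\Delta-\psi_i|Bg_j|^2\big).
\end{align*}
The last three sums are $\prec1$. Indeed $|GB\Delta|\prec N^{-1/2}$, $\max_j|Bg_j|^2\prec N^{-1}$, and the entrywise product of $H$ and $\Pi$ has bounded norm. By \eqref{stein}, the first sum has $L^2$ norm $O(N^\epsilon)$.

Apply this to $k/(1+v\psi')$ and to its derivative in $v$. Integration in $v$ makes the bound uniform for $v\ge0$ in bounded sets, so we may take $v=\tr B$. This gives $\sum_ik_i[H_{ii}-\tr B/(1+\psi_i'\tr B)]=O_\PP(N^\epsilon)$. Since $\sum_i\psi_i'H_{ii}=p$, the choice $k=\psi'$ and \eqref{hat} lead to
\begin{equation}\label{lev}
\tr B=\hV+O_\PP(N^{\epsilon-1}),\qquad
\Big|\sum_ik_i(H_{ii}-\hV\omega_i)\Big|+\Big|\sum_ik_i(\Pi_{ii}-\omega_i)\Big|=O_\PP(N^\epsilon).
\end{equation}

Define the linear functional
\[
\mathcal X(k)=\sqrt N\,\E_N[kz-\hs^2k'\omega].
\]
By \eqref{hat} and $\psi^\top e=0$, we have $\mathcal X(\psi)=0$.

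\emph{Second field:} $\Xi=k\Delta^\top$. By \eqref{der}, $\nabla^*\Xi$ equals $\sum_ik_i(e_i+\psi_i\tr B)-|\Delta|^2\sum_ik_i'\Pi_{ii}$, up to terms in $GB\Delta$ which are $\prec1$. With $\eta_N=\sqrt N(\hs^2-|\Delta|^2)$, relation \eqref{lev} gives
\begin{equation}\label{f1}
N^{-1/2}\nabla^*(k\Delta^\top)=\mathcal X(k)+\eta_N\E_N[k'\omega]+o_\PP(1).
\end{equation}

\emph{Third field:} $\Xi=\psi k^\top G/N$. Here $\tr(G^\top\Xi)=0$, and \eqref{der} gives
\[
-N\nabla^*\Xi=k^\top e\sum_i\psi_i'\Pi_{ii}+p\,k^\top\psi-|\psi|^2\sum_ik_i'H_{ii}-(\psi\psi')^\top Hk+(k'e)^\top\Pi\psi .
\]
The last two terms are $O_*(N)$. By \eqref{hat} and \eqref{lev},
\begin{equation}\label{f2}
N^{-1/2}\nabla^*(\psi k^\top G/N)=-\frac{p}{N\hV}\,\mathcal X(k)+o_\PP(1).
\end{equation}

For the last two fields, Step 1 gives $\|\Xi\|_F+\|\nabla\Xi\|_F=O_*(\sqrt N)$; here we use $\|\diag(k')\nabla x\|_F\le|k'|\,\|\nabla x\|$. So the left sides of \eqref{f1} and \eqref{f2} are bounded in $L^2$. Taking $k=\psi$ in \eqref{f1} shows that $\eta_N=O_\PP(1)$. Then $\mathcal X(k)=O_\PP(1)$ for every $k\in\mathcal K$.

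\underline{Step 3: proof of (i).} Take a subsequential limit in law of $\hV$, $\hs^2$ and the empirical measure. Since $k'\omega=\partial_zk$ and $\mathcal X(k)=O_\PP(1)$, this limit almost surely satisfies $\E[kz]=\sigma^2\E\partial_zk$ for all smooth $k$ with compact support. So $z$ is $\mathcal N(0,\sigma^2)$ and independent of $(\zeta,w,r)$. Then \eqref{hat} gives \eqref{sys}. The value $\sigma=0$ would force $\psi(\zeta,r)=0$, which is excluded.

Uniqueness follows from a convexity argument close to that of \citet{BK}. For a solution of \eqref{sys}, the variable $e=\sigma Z-V\tp$ satisfies
\[
\tp=\psi(\zeta+e,r),\qquad \E[Ze]=(1-\kappa)\sigma,\qquad\E e^2=(1-\kappa)\sigma^2,\qquad\E[\tp e]=0 .
\]
For two solutions, $V_1\E[\tp_1e_2]=\sigma_1\E[Ze_2]-\E[e_1e_2]\ge0$ by the Cauchy--Schwarz inequality, and symmetrically. Hence $\E[(\tp_1-\tp_2)(e_1-e_2)]\le0$. As $\psi$ is strictly increasing, $e_1=e_2$ and the solutions coincide. Moments converge by Step 1. This proves (i), and also $|\Delta|^2\to\sigma^2$. Under the sign $\E$, the letters $x,e,z,\psi,\omega$ now denote the limit variables.

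\underline{Step 4: asymptotic normality.} Let $\mathcal Ak=zk-\sigma^2\partial_zk$, and
\[
l=\sum_{j\ge1}P_{\sigma^2}\chi^{(j)}(\zeta)\,H_{j-1}(z;\sigma^2)/j!,\qquad\text{so that}\quad\mathcal Al=\chi(R)-P_{\sigma^2}\chi(\zeta).
\]
Since $z=x-\zeta+V\psi$, the function $l$ is a polynomial in $(V,\sigma^2)$ with coefficients in $\mathcal K$. Evaluating it at $(\hV,\hs^2)$ and applying $\mathcal X$ gives exactly $\Lambda_N(\chi)$. By linearity, $\Lambda_N=\mathcal X(l)+o_\PP(1)$.

We now build a field whose divergence is $\mathcal X(l)$ and along which $x$ moves in a known way. Put $k=\omega(l+\alpha e-c\psi)$, with constants $\alpha,c$ such that
\begin{equation}\label{cons}
\E[ke]=\alpha\E e^2,\qquad\E[k(\psi+\psi'e)]=0 .
\end{equation}
This linear system is solvable. Indeed, add the first equation to $V$ times the second and use $\E[\psi e]=0$. The determinant is then seen to be $\E[(1-\omega)e^2]\,\E[\omega\psi^2]+(\E[\omega\psi e])^2>0$. Let
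\[
a=k-\alpha e+\frac{\E[e\psi'k]}{\E\psi^2}\,\psi,\qquad
\Xi=\frac{a\Delta^\top}{\sigma^2}-\frac{\psi\,(\psi'k)^\top G}{N\,\E\psi^2}.
\]
By \eqref{cons}, $\E[ae]=\E[a\psi]=0$. Hence $\E[a'\omega]=\E[az]/\sigma^2=0$. By \eqref{f1}, \eqref{f2}, \eqref{sys} and $\mathcal X(\psi)=0$,
\[
\sigma^2N^{-1/2}\nabla^*\Xi=\mathcal X(a+V\psi'k)+o_\PP(1)=\Lambda_N+o_\PP(1).
\]
In Euclidean norm, $\Xi\Delta=k-\alpha e+o_\PP(\sqrt N)$ and $\Xi^\top\psi=-G^\top Mk+o_\PP(N)$. Since $\Pi e=0$, relation \eqref{der} gives $\partial_\Xi x=k+o_\PP(\sqrt N)$.

Now $\Lambda_N/\sqrt N$ is a smooth function of $x$, with gradient $O_*(N^{-1/2})$. So $N^{-1/2}\partial_\Xi\Lambda_N$ is $O_*(1)$ and converges in probability to a constant $\dot\Lambda$. This constant is the derivative at $h=0$ of $\E\chi(R)-\E P_{\sigma^2}\chi(\zeta)$, when $x$ is replaced by $x+hk$ and $V,\sigma^2,R$ are recomputed from the population form of \eqref{hat}.

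Apply \eqref{stein} with $F=e^{\mathrm it\Lambda_N}$. The characteristic function of any limit point of $\Lambda_N$ then solves $\phi'(t)=-\sigma^2\dot\Lambda\,t\phi(t)$. Thus $\Lambda_N\tl\mathcal N(0,\sigma^2\dot\Lambda)$.

\underline{Step 5: the variance.} Dots denote derivatives at $h=0$. We have $\dot R=k/\omega+\dot V\psi=l+\alpha z+\gamma\tp$ for some constant $\gamma$. With $\eta=2\sigma\dot\sigma-2\alpha\sigma^2$,
\[
\dot\Lambda=\E[\chi'l]+\gamma\,\E[\chi'\tp]-\eta c_2/2 .
\]
Two relations determine $\gamma$ and $\eta$. By \eqref{cons}, the derivative of $\E[e\psi]$ is zero and that of $\E e^2$ is $2\alpha(1-\kappa)\sigma^2$. Differentiate the identity $\E z^2=\E e^2+2V\E[e\psi]+\kappa\sigma^2$, and use $\E[zl]=\sigma^2c_2/2$. This gives
\[
\kappa\eta=\sigma^2(c_2+2\gamma\,\E\tp').
\]
Next differentiate the identity $\E[z\tp-\sigma^2\tp']=\E[e\psi]$. The dependence of the function $\tp$ on $V$ contributes nothing, as $z$ is Gaussian. We get $\E[\dot R\,\partial_z\mathcal A\tp]=2\sigma\dot\sigma\,\E\tp'$. The left side equals $\E[\tp\,\partial_z\mathcal A\dot R]$, so
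\[
\E[\tp\chi']+\gamma\big(\E\tp^2+\sigma^2\E\tp'^2\big)=\eta\,\E\tp'.
\]
With \eqref{sys}, these relations give $\gamma=c_1/(\E\tp^2-\sigma^2\E\tp'^2)$. Since $\sigma^2\E[\chi'l]=\E(\mathcal Al)^2$, we find
\[
\sigma^2\dot\Lambda=\E(\mathcal Al)^2+\sigma^2\gamma c_1-\sigma^4c_2^2/(2\kappa),
\]
which proves (ii).

\underline{Step 6: proof of (iii).} Let $k=l-\psi\,\E[l'\omega]/\E[\psi'\omega]$. By \eqref{f1}, $\Lambda_N=N^{-1/2}\nabla^*(k\Delta^\top)+o_\PP(1)$ for both arrays, with the same function $k$. For fixed $G$ we have $dx=\Pi\,d\zeta$. So, between the two arrays, $x$ changes by $O(1)$ and $\Delta$ by $O_*(N^{-1/2})$. In Euclidean or Hilbert--Schmidt norm, $k,k',\psi,M,\Pi$ change by $\prec1$ and $B$ by $\prec N^{-1}$. By \eqref{der}, $\nabla x$ changes by $\prec1$ and $\nabla\Delta$ by $\prec N^{-1/2}$. Hence $k\Delta^\top$ and its gradient change by $\prec1$, and \eqref{stein} gives (iii).\fin

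\noindent{\bf Proof of Theorem \ref{th_valid}.} Let $\Phi_N(t)$ be the value of $\sqrt N\,\E_N\widehat\chi$ when $\widetilde\theta$ is replaced by $\theta+t/\sqrt N$. It does not depend on $\beta$. Take a bounded deterministic sequence $t_N$. Conditionally on the $(\varepsilon_i,w_i,r_i)$, apply Theorem \ref{th_clt} to the array $(\varepsilon_i-w_i^\top t_N/\sqrt N)/r_i$. Since $\Lambda_N$ is linear and the coefficients of $\widehat\chi$ converge,
\begin{align*}
\Phi_N(t_N)&=\Lambda_N(\chi)+\sqrt N\sum_j\E_N\big[(a_j-\E_Na_j)(\varepsilon-w^\top t_N/\sqrt N)^j\big]+o_\PP(1)\\
&=\Lambda_N(\chi)+\sqrt N\,\E_N[P_{\sigma^2}\chi(\zeta)]-\Gamma t_N+o_\PP(1).
\end{align*}
Here $P_{\sigma^2}\chi(\zeta)=\sum_j(a_j-\E a_j)(\varepsilon^j-\E\varepsilon^j)$. By (iii), $\Lambda_N(\chi)$ may be computed at $t=0$. The second term depends only on the conditioning variables. So the first two terms are asymptotically independent and normal, with total covariance $\Omega$. By (i), $\widehat\Gamma\to\Gamma$ and $\widehat\Omega\to\Omega$.

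The space $\operatorname{col}(G)$ is uniformly distributed. After projection on its orthogonal complement, the Gram matrix of the columns $(1,w_i)/r_i$, divided by $N$, therefore tends to $1-\kappa$ times their nonsingular second moment matrix. So $\sqrt N(\widetilde\theta-\theta)=O_\PP(1)$. Because of the rounding, it can be substituted for $t_N$. This gives
\[
\sqrt N(\widehat\theta-\theta)=\Gamma^{-1}\Phi_N(0)+o_\PP(1).
\]
If $c^\top\Omega c=0$, then $c^\top P_{\sigma^2}\chi(\zeta)=0$ almost surely. Since $\varepsilon$ has a density, this implies $c^\top\Gamma=0$, so $c=0$.

Theorem \ref{th_clt} concerns arrays. The argument therefore remains valid when $\theta$, $f$ and the law of $(w,r)$ depend on $N$, provided that the two laws converge with all moments and the supports of $(w,r)$ stay in a compact set. In particular $\widehat\theta$ is regular.\fin

For Theorem \ref{th_eff}, we need to know that the functions \eqref{chi} lose no information. We return to the original units. Put $v=\nu r^2$, $y=rR=\varepsilon+\sqrt vZ$ and $\bar f_v=P_vf$.

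\begin{lemma}\label{l_dense}
Assume (A1)(b), (A3) and (A4). The functions $(a-\E a)(H_j(y;v)-\E\varepsilon^j)$, where $j\ge1$ and $a$ is a polynomial in $(w,r)$, span a dense subspace of the orthogonal complement of $\mathcal T$ in $\mathcal H$.
\end{lemma}

\noindent{\bf Proof.} The scalar product of such a function with $Tu$ is $\E[a-\E a]\,\E[\varepsilon^ju]=0$. Let $\chi\in\mathcal H$ be orthogonal to all of them. We must show that $\chi\in\mathcal T$.

Polynomials in $(w,r)$ are dense, so $\E[\chi H_j(y;v)\mid w,r]$ is constant for each $j$. As $\bar f_v$ has Gaussian tails, we may sum the generating series. The Fourier transform of $y\mapsto\chi\bar f_v$ is thus $\phi(t)e^{-vt^2/2}$, where $\phi$ does not depend on $(w,r)$.

Let $v_0>0$ be the essential infimum of $v$. For every $v>v_0$ there is then a function $F_v$ with this Fourier transform, and $F_{v+b}=P_bF_v$. By Jensen's inequality, $\mathcal E(v)=\int F_v^2/\bar f_v$ is finite and nonincreasing.

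After a translation, the mode of $f$ is $0$. For $1<\lambda\le2$ and $v\ge v_0$, put $F_v^\lambda(y)=\lambda F_{\lambda^2v}(\lambda y)$. Its Fourier transform is $\phi(t/\lambda)e^{-vt^2/2}$. From $f(\lambda y)\le f(y)$ we get $\bar f_{\lambda^2v}(\lambda y)\le\bar f_v(y)$, and so
\[
\int(F_v^\lambda)^2/\bar f_v\le\lambda\,\mathcal E(\lambda^2v)<\infty .
\]
The map $u\mapsto P_{v_0}(uf)/\bar f_{v_0}$ from $L^2(f)$ to $L^2(\bar f_{v_0})$ has dense range, because its adjoint $P_{v_0}$ is injective. Hence $F_{v_0}^\lambda/\bar f_{v_0}$ is a limit of images of centred functions $u$. By Jensen's inequality again, the approximation error at any $v\ge v_0$ is at most the error at $v_0$. Therefore $\chi^\lambda=F_v^\lambda/\bar f_v$ belongs to $\mathcal T$.

We have $\|\chi^\lambda\|^2\le2\|\chi\|^2$, and the Fourier transforms converge as $\lambda\downarrow1$. So $\chi^\lambda\to\chi$ weakly and $\chi\in\mathcal T$.\fin

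\noindent{\bf Proof of Theorem \ref{th_eff}.} \underline{Step 1: the list approaches the bound.} Define the score $\psi^*$ of \citet{Bean} by $\psi^*(R-\nu s_\nu(R),r)=s_\nu(R)$. By (F3), its derivative is continuous and lies between two positive constants on the support of $r$. For this score, $V=\sigma^2=\nu$ solves \eqref{sys}, with $\tp=s$. Then $c_1=0$ and $c_2=\E[\chi D]/\nu$.

Let $\mathcal Q$ be the operator on $\mathcal H$ associated with the form $Q$. Its inverse is $\chi\mapsto\chi-\la\chi,D\ra D/(2\kappa)$. Hence, for the score $\psi^*$,
\[
\Gamma=\E[\chi\ell^\top],\qquad\Omega=\E[\chi(\mathcal Q^{-1}\chi)^\top].
\]
Let $\ell^*$ be $\ell$ minus its projection on $\mathcal T$ for the form $Q$. The components of $\chi^*=\mathcal Q\ell^*$ are orthogonal to $\mathcal T$, and $\chi^*$ gives $\Gamma=\Omega=I^*$. By Lemma \ref{l_dense}, $\chi^*$ is an $L^2$ limit of functions \eqref{chi}.

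Fix such $a_j$, and approximate $\psi^*$ by scores of the list with common bounds on $\psi'$. The solutions of \eqref{sys} stay bounded, because $\E[e\psi(\zeta+e,r)]=0$. They converge to $(\nu,\nu)$ by the uniqueness argument above. Then $\Gamma$ and $\Omega$ converge by dominated convergence. Thus $\inf_l\tr S_l\le\tr(I^*)^{-1}$. By Theorems \ref{th_lower} and \ref{th_valid}, $S_l\ge(I^*)^{-1}$ whenever $\Gamma_l$ is nonsingular.

\underline{Step 2: selection.} Let $\mathcal C_B$ be the set of triples formed by $f$, the law of $(w,r)$ and $\kappa$, such that
\[
U'',\,r\in[1/B,B],\qquad|U'(0)|,\,|w|\le B,\qquad\Var(w)\ge I_d/B,\qquad\kappa\in[1/B,1-1/B].
\]
This set is compact, and the proof of Theorem \ref{th_valid} applies along every convergent sequence in it. So each $(\Gamma_l,\Omega_l)$ is continuous on $\mathcal C_B$.

For fixed $J$, the population form of \eqref{crit} almost surely has a unique minimizer $l_J$. It follows that, uniformly on $\mathcal C_B$ and with $\kappa=p/N$, the bounded Lipschitz distance between the laws of
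\[
\big(\sqrt N(\widehat\theta^{(J)}-\theta),\ \widehat S^{(J)}\big)\qquad\text{and}\qquad\big(S_{l_J}^{1/2}Z_d,\ S_{l_J}\big)
\]
tends to zero. Here $Z_d\sim\mathcal N(0,I_d)$ is independent of the $\xi_l$. Choose $J_N\to\infty$ so slowly that this remains true with $J=B=J_N$.

Consider any sequence of triples converging in some $\mathcal C_B$, and let $I^*$ refer to its limit. Comparing \eqref{crit} with its value at a fixed $l$ gives $\limsup\tr S_{l_{J_N}}\le\tr(I^*)^{-1}$. On the other hand, $t^\top I^*t$ is an infimum, over smooth bounded $u$, of continuous functions of the triple. It is therefore upper semicontinuous. With Step 1, every limit point of $S_{l_{J_N}}$ is at least $(I^*)^{-1}$. Hence $S_{l_{J_N}}\to(I^*)^{-1}$. This covers the fixed model and its local perturbations, and proves the theorem.\fin

\subsection{Proof of the result in Section \ref{s_adapt}}
{\bf Proof of Theorem \ref{th_adapt}.} Put $\bar s_v=-\bar f_v'/\bar f_v$, so that $s/r=\bar s_v(y)$ and $D=D_v(y)=v(\bar s_v^2-\bar s_v')(y)$. Fix $t$, let $b$ be the minimizer in the definition of $t^\top I^0t$, and put $\bar w=t^\top w-b$. Then $t^\top I^*t=t^\top I^0t$ if and only if $\mathcal Q(\bar w\bar s_v)$ is orthogonal to $\mathcal T$. This means that
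\begin{equation}\label{adapt}
\E\big[\bar w\,P_v\bar s_v(x)\big]+c\,\E\big[P_vD_v(x)\big]=0\quad\text{for all }x,\qquad c=\frac{\la\bar w\bar s_v,D\ra}{2\kappa-\|D\|^2}.
\end{equation}

(i) If $\E[w\mid r]$ is constant, then $b=t^\top\E w$ and both terms vanish. If $f$ is Gaussian with mean $\mu$, then $c=0$ and $P_v\bar s_v(x)=(x-\mu)/(\Var\varepsilon+v)$. In this case \eqref{adapt} is the first-order condition for $b$.

(ii) Let $v_1<v_2$ be the values of $v$. Choose $t$ such that $\E[t^\top w\mid r]$ is not constant, and suppose that \eqref{adapt} holds. By (F3), $P_v\bar s_v$ is strictly increasing with linear growth, whereas $P_vD_v$ grows quadratically. So $c=0$.

The two values of $\E[\bar w\mid r]$ are not both zero. Hence $P_{v_1}\bar s_{v_1}=\lambda P_{v_2}\bar s_{v_2}$ for some $\lambda>0$. Put $\delta=v_2-v_1$. Since $P_{v_1}$ is injective, $\bar s_{v_1}'=\lambda P_\delta\bar s_{v_2}'$. Let $m>0$ and $M<\infty$ be the infimum and the supremum of $\bar s_{v_1}'$. Applying (F3) to $\bar f_{v_1}$ gives
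\[
M\le\frac{\lambda M}{1+\delta M},\qquad m\ge\frac{\lambda m}{1+\delta m}.
\]
So $1+\delta M\le\lambda\le1+\delta m$, and $M=m$. Thus $\bar f_{v_1}$ is Gaussian, and so is $f$.\fin

\end{document}
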